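# Angular Gaussian and Cauchy identification from projective shapes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The projective shape of a sample in the real or complex projective space $\mathbb{F}\mathrm{P}^q$ is its orbit under the projective group. In the angular Gaussian model, or equivalently the multivariate Cauchy model, its law does not depend on the parameter. We prove that this law identifies the model, and we find the smallest sample sizes for which it does. For $q\ge2$, the shape of $q+4$ independent observations identifies the model among all probability measures, and $q+3$ observations are not enough. Among absolutely continuous measures the smallest size is $q+3$, and a single moment decides the question: the angular Gaussian laws are the only absolutely continuous minimizers of the mean squared logarithm of a cross-ratio. We deduce a stability theorem and distribution-free tests of fit.

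*AMS subject classifications:* 62H05; 62H11; 62E10; 60D05

*Keywords:* Angular Gaussian; Multivariate Cauchy; Maximal invariant; Projective shape; Cross-ratio; Central projection; Goodness of fit

## 1. Introduction

The angular Gaussian distributions of directional and shape analysis [19] and the multivariate Cauchy distributions are two descriptions of one orbit of the projective group. Auderset, Mazza and Ruh [2] determined, for every probability measure on $\mathbb{F}\mathrm{P}^q$, whether its maximum likelihood estimate (MLE) in this model is well-defined. By their theorem, a sample of size $n\ge q+2$ in general position can be standardized by its MLE. What remains, up to a rotation, is the *projective shape* of the sample (cf. [13]). It is the maximal invariant of the model, so every invariant check of the model is based on it. Can data from outside the model produce shapes with the right law? If not, how large must $n$ be?

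Questions of this kind are classical for location and scale families. A theorem of Zinger and Linnik identifies the univariate normal family from the studentized residuals of six observations; see [11, Chapter 13], and [17,18] for more general results. The characterizations of the Cauchy family by Knight and Meyer [14] and by Kato and McCullagh [12] are of another nature, since they compare all projective images of a law with its affine images. McCullagh [15] used the projective group for inference on the real line. Recent tests of fit treat the univariate [5] and the spherical [3] Cauchy models. We know of no earlier answer to the two questions above for $q\ge2$.

We answer both, in every dimension and over both fields (Theorem 1, Section 3). For $q\ge 2$ the critical size is $q+4$ if nothing is assumed about the data, and $q+3$ if they have a density. The gap is real: a law carried by a rational normal curve imitates the model exactly on samples of size $q+3$. The result does not come from a general reconstruction principle, because no sample size determines all analytic densities up to a projective transformation (Appendix A).

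The method is to project a law from its own random points. On the projective line we use a sharp inequality for the cross-ratio. In the real case it amounts to a known inequality for Steklov eigenvalues [9,4]. In the complex case it concerns the spectral zeta function of the sphere at $s=2$ (see [16] for local results), and the centring step is that of Hersch [8]. This one-dimensional inequality is only a tool here, and we claim no priority for it. The main work is to climb back from the line to $\mathbb{F}\mathrm{P}^q$. The Cramér–Wold theorem does not apply, since the available centres of projection lie in the unknown, possibly very thin, support of the law.

Section 2 fixes the notation and Section 3 states the results. Section 4 proves the inequality. Section 5 recovers a law from its projections when $q\ge3$, and Section 6 does so for densities in the plane. Section 7 shows that six points in the plane detect a singular component. The proofs are completed in Sections 8 and 9.

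## 2. Projective shapes and central projections

Let $\mathbb F=\mathbb R$ or $\mathbb C$, and let $d=\dim_{\mathbb R}\mathbb F$. The points of $\mathbb{F}\mathrm{P}^q$ are the axes $[x]$ of non-zero vectors $x\in\mathbb F^{q+1}$. We often use the same letter for a point and for a unit vector on it. We measure distances by $\delta(x,y)$, the sine of the angle between two axes, and write $B(x,r)$ for the open balls. A *Hermitian form* is a function $N(b)=b^*Nb$ given by a self-adjoint matrix $N$; in the real case it is a quadratic form. The letters $c$ and $C$ denote positive constants.

For a positive definite matrix $\theta$, the *angular Gaussian law* $\mathcal G_\theta$ is the law of $[X]$, where $X$ is a central (in the complex case, circular) normal vector of covariance $\theta$. The uniform law is $\sigma=\mathcal G_I$. The angular Gaussian laws are the projective images of $\sigma$. In an affine chart $\mathbb F^q$ they are the multivariate Cauchy laws [2, Section 2].

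A tuple of points is in *general position* if any $q+1$ of them are linearly independent. We call a Borel probability measure $P$ *diffuse* if every projective hyperplane has measure zero. This holds if and only if $q+1$ independent points of law $P$ are almost surely linearly independent.

We need the following part of [2, Theorems 1 and 3, Appendix A]. A diffuse law has a unique MLE of determinant 1. This MLE is equivariant under the projective group, and it equals $I$ if and only if
$$\int xx^*\,dP(x)=\frac{I}{q+1}.\tag{1}$$
In particular, every diffuse law has a projective image that satisfies (1).

The *shape* of an $n$-tuple is its orbit under $\mathrm{PGL}(q+1,\mathbb F)$. The *$n$-shape law* of $P$ is the restriction of $P^{\otimes n}$ to the invariant Borel sets. It determines the $m$-shape laws for $m\le n$. All $\mathcal G_\theta$ have the same $n$-shape law, which we call the *angular Gaussian $n$-shape law*.

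Let $P$ be diffuse and let $z_1,\dots,z_k$ be linearly independent, with $k\le q-1$. The *projection of $P$ from $z_1,\dots,z_k$* is the image $P_{z_1\dots z_k}$ of $P$ under the orthogonal projection onto $\{z_1,\dots,z_k\}^\perp$. It is a diffuse law on a projective space of dimension $q-k$. It is absolutely continuous, or angular Gaussian, whenever $P$ is.

Throughout, $X_1,X_2,\dots,Z_1,Z_2,\dots$ are independent points of law $P$. Conditionally on $Z_1,\dots,Z_{k-1}$, the law $P_{Z_1\dots Z_k}$ is the projection of $P_{Z_1\dots Z_{k-1}}$ from one of its own random points.

## 3. Identification of the model, main results

**Theorem 1.** *Let $P$ be a Borel probability measure on the real or complex projective space $\mathbb{F}\mathrm{P}^q$, $q\ge1$.*

1. *If $P$ has the angular Gaussian $(q+4)$-shape law, then $P$ is angular Gaussian.*
2. *If $P$ has the angular Gaussian $(q+3)$-shape law, and if $P$ is absolutely continuous or $q=1$, then $P$ is angular Gaussian.*
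3. *For every $q\ge2$, some singular law has the angular Gaussian $(q+3)$-shape law. For every $q\ge 1$, all diffuse laws have the angular Gaussian $(q+2)$-shape law.*

Part 2 needs only one moment of the shape. Given points $x_1,\dots,x_4,z_1,\dots,z_{q-1}$ in general position, put
$$\kappa=\frac{[13]\,[24]}{[14]\,[23]},\qquad [ij]=\det(x_i,x_j,z_1,\dots,z_{q-1}).$$
This projective invariant is the cross-ratio of the projections of $x_1,\dots,x_4$ from $z_1,\dots,z_{q-1}$. For a diffuse law $P$, define
$$V(P)=\mathbb E\log^2|\kappa(X_1,\dots,X_4,Z_1,\dots,Z_{q-1})|\in[0,\infty].$$
Let $v_{\mathbb R}=\pi^2/3$ and $v_{\mathbb C}=1$.

**Theorem 2.** *Let $P$ be a diffuse law on $\mathbb{F}\mathrm{P}^q$.*

1. *We have $V(P)\ge v_{\mathbb F}$. Equality holds if and only if $P_{Z_1\dots Z_{q-1}}$ is almost surely angular Gaussian.*
2. *If $P$ is absolutely continuous or $q=1$, equality holds if and only if $P$ is angular Gaussian.*

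Both theorems rest on the following rigidity property.

**Theorem 3.** *Let $P$ be a diffuse law on $\mathbb{F}\mathrm{P}^q$, $q\ge2$, such that $P_z$ is angular Gaussian for $P$-almost every $z$. If $q\ge3$, or if $q=2$ and $P$ is absolutely continuous, then $P$ is angular Gaussian.*

We spell out three instances.

- For a density on $\mathbb R^q$, the numbers $|[ij]|$ may be taken to be the volumes of the simplices with vertices $X_i,X_j,Z_1,\dots,Z_{q-1}$. The mean squared logarithm of the ratio $|\kappa|$ of these volumes is at least $\pi^2/3$. Equality holds exactly for the multivariate Cauchy densities.
- Plane similarity shapes with $k\ge4$ landmarks form the space $\mathbb{C}\mathrm{P}^{k-2}$. The critical sample size for the complex angular Gaussian model is $k+2$ in general, and $k+1$ for laws with a density.
- If $q\ge2$ and $n\le q+3$, there is one alternative against which every invariant test of the model has power equal to its size.

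## 4. The cross-ratio inequality

**Proposition 1.** *If $P$ is a law without atoms on $\mathbb{F}\mathrm{P}^1$, then $V(P)\ge v_{\mathbb F}$, with equality if and only if $P$ is angular Gaussian.*

**Proof.** The map $x\mapsto xx^*-I/2$ identifies $\mathbb{F}\mathrm{P}^1$, after rescaling, with the unit sphere $S^d$. If $\xi,\eta\in S^d$ correspond to $x,y$, then $\xi\cdot\eta=1-2\delta(x,y)^2$. Since $V$ is projectively invariant, we may assume (1), which reads $\int\xi\,dP=0$.

Let $\Gamma(x,y)$ be $-\log\delta(x,y)^2$ minus its mean under $\sigma$. This kernel acts on the spherical harmonics of degree $l\ge1$ by the factor $1/\lambda_l$, where $\lambda_l=l$ if $d=1$ and $\lambda_l=l(l+1)$ if $d=2$. Take a real $\sigma$-orthonormal basis $(Y_j)$ of the harmonics of positive degree. Let $l(j)$ be the degree of $Y_j$, and put $w_j=Y_j/\sqrt{\lambda_{l(j)}}$.

We have
$$-2\log|\kappa|=\Gamma(X_1,X_3)+\Gamma(X_2,X_4)-\Gamma(X_1,X_4)-\Gamma(X_2,X_3).\tag{2}$$
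In particular $V(\sigma)<\infty$. We may suppose that $V(P)<\infty$.

*Step 1: $\Gamma\in L^2(P\otimes P)$.* By (2) and Fubini's theorem, the function $\Gamma(x,y)-\Gamma(x,x_4)-\Gamma(x_2,y)$ is square integrable for almost every pair $(x_2,x_4)$. Choose three such pairs made of six distinct points. If $r$ is small, each $(x,y)$ satisfies $\delta(x,x_4)>r$ and $\delta(x_2,y)>r$ for at least one of the pairs. On the set where this happens the last two terms are bounded, which proves the claim.

*Step 2: a covariance formula.* Let $\widetilde\Gamma$ be $\Gamma$ centred in both variables with respect to $P$. Replacing $\Gamma$ by $\widetilde\Gamma$ does not change (2), and it makes the four terms orthogonal. Hence $V(P)=\|\widetilde\Gamma\|^2_{L^2(P\otimes P)}$.

Let $p_t\ge0$ be the Poisson kernel of the circle or the heat kernel of the sphere, and put
$$\Gamma_t=\sum_je^{-t\lambda_{l(j)}}\,w_j\otimes w_j=\int_t^\infty(p_\tau-1)\,d\tau .$$
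As $t\downarrow0$, the bounded functions $\Gamma_t-t$ increase to $\Gamma$ off the diagonal. So $\Gamma_t\to\Gamma$ in $L^2(P\otimes P)$. With $K_{ij}=\operatorname{Cov}_P(w_i,w_j)$, we obtain
$$V(P)=\lim_{t\downarrow0}\sum_{i,j}e^{-t(\lambda_{l(i)}+\lambda_{l(j)})}K_{ij}^2=\sum_{i,j}K_{ij}^2 .$$

For $P=\sigma$, the matrix $K$ is $A=\operatorname{diag}(1/\lambda_{l(j)})$. Its squared Hilbert–Schmidt norm is $\sum 2/l^2=\pi^2/3$ if $d=1$, and $\sum(2l+1)/(l^2(l+1)^2)=1$ if $d=2$. Thus $V(\sigma)=v_{\mathbb F}$.

In general, put $D=K-A$ and $e_l=\sum_{l(j)=l}(\int w_j\,dP)^2$. Then $e_1=0$. The function $\sum_{l(j)=l}w_j^2$ is constant, so $\sum_{l(j)=l}D_{jj}=-e_l$. Therefore
$$V(P)-v_{\mathbb F}=\sum_{i,j}D_{ij}^2-2\sum_{l\ge2}\frac{e_l}{\lambda_l}.\tag{3}$$

*Step 3: the rows of degree one.* Put $\varphi=P-\sigma$. If $l(i)=1$, then $\int w_i\,dP=0$, so $D_{ij}=\int w_iw_j\,d\varphi$. Moreover $\sum_{l(i)=1}w_i(x)w_i(y)=\frac{d+1}{d}\,\xi\cdot\eta$.

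Let $\Pi_l$ be the reproducing kernel of the harmonics of degree $l$. Then $\iint\Pi_l\,d\varphi\,d\varphi$ equals $\lambda_le_l$ for $l\ge1$ and vanishes for $l=0$. The Chebyshev and Legendre recurrences read $(\xi\cdot\eta)\Pi_k=\alpha_{k+1}\Pi_{k+1}+\beta_{k-1}\Pi_{k-1}$, where $\alpha_l=l/(2l+d-1)$ and $\beta_l=1-\alpha_l$ for $l\ge1$. Hence
$$\begin{aligned}\sum_{l(i)=1}\sum_jD_{ij}^2&=\frac{d+1}{d}\sum_{l\ge2}\Big(\frac{\alpha_l}{\lambda_{l-1}}+\frac{\beta_l}{\lambda_{l+1}}\Big)\lambda_le_l\\&=\frac{d+1}{d}\sum_{l\ge2}\frac{l(l+d-1)}{(l-1)(l+d)}\,e_l\ \ge\ \frac{d+1}{d}\sum_{l\ge2}e_l .\end{aligned}$$
For both fields, $(d+1)/d-2/\lambda_2\ge1$. So (3) gives $V(P)-v_{\mathbb F}\ge\sum_le_l$. This sum vanishes only if $P=\sigma$. □

**Proof of Theorem 2, part 1.** Conditioning on the centres gives $V(P)=\mathbb E\,V(P_{Z_1\dots Z_{q-1}})$. Now apply Proposition 1. □

## 5. Laws with angular Gaussian projections

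We describe a law $P$ on $\mathbb{F}\mathrm{P}^q$ by the geometric means of linear forms:
$$M_P(b)=\exp\int\log|b^*x|^2\,dP(x)\in[0,\|b\|^2]\qquad(b\in\mathbb F^{q+1}).$$

**Lemma 1.** *The function $M_{\mathcal G_\theta}$ is a positive multiple of the form $\theta$. Conversely, if $M_P$ is a positive definite Hermitian form $N$, then $P=\mathcal G_N$.*

**Proof.** If $X$ is normal with covariance $\theta$, then $b^*X$ is $(b^*\theta b)^{1/2}$ times a standard normal variable, and $\log\|X\|$ is integrable. This gives the first assertion.

For the second, $\log M_P-\log M_{\mathcal G_N}$ is constant. So it suffices to show that the kernel $\log|b^*x|^2$ acts by a non-zero factor on the harmonics of each degree $l\ge1$ of $\mathbb{F}\mathrm{P}^q$. For a unit vector $b$, the variable $t=|b^*x|^2$ has the beta law with parameters $d/2$ and $dq/2$ under $\sigma$. The zonal harmonics are the corresponding Jacobi polynomials. By the Funk–Hecke and Rodrigues formulas, the factor is a non-zero multiple of
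$$\int_0^1\log t\;\frac{\partial^l}{\partial t^l}\big[t^{l+d/2-1}(1-t)^{l+dq/2-1}\big]\,dt=-(l-1)!\int_0^1t^{d/2-1}(1-t)^{l+dq/2-1}\,dt\ne0.\qquad\square$$

**Lemma 2.** *Let $P$ be diffuse and $q\ge2$. The set of points $z$ for which $P_z$ is angular Gaussian is closed. If this set has $P$-measure 1, then*
$$P(B(x,r))\le Cr^{d(q-1)}\quad\text{for all }x\text{ and }r,\tag{4}$$
*and for every $z$ in the support of $P$, the restriction of $M_P$ to $z^\perp$ is a positive definite Hermitian form $N_z$, with $P_z=\mathcal G_{N_z}$.*

**Proof.** Let $z_k\to z$, with each $P_{z_k}$ angular Gaussian. Regard the projections as laws on $\mathbb{F}\mathrm{P}^q$. Since $P(\{z\})=0$, we have $P_{z_k}\to P_z$ weakly. Write $P_{z_k}$ as the law of $[\theta_k^{1/2}X]$, where $X$ is standard normal and $\theta_k$ is positive semidefinite with trace 1 and kernel $\mathbb Fz_k$. Along a subsequence $\theta_k\to\theta\neq0$, and then $P_z$ is the law of $[\theta^{1/2}X]$. As $P_z$ is diffuse in $z^\perp$, the range of $\theta$ is $z^\perp$. So $P_z$ is angular Gaussian.

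If the set has measure 1, it therefore contains the support. Fix two distinct points of the support. Every $x$ lies at a distance bounded below from one of them. The projection from that point is uniformly Lipschitz near $x$, and it maps $P$ to a law with bounded density on a manifold of real dimension $d(q-1)$. This proves (4).

Finally, for $b\in z^\perp$,
$$M_P(b)=M_{P_z}(b)\,\exp\int\log\delta(x,z)^2\,dP(x).$$
The integral is finite by (4), so Lemma 1 gives the last assertion. □

**Proof of Theorem 3 for $q\ge3$.** Let $S$ be the support of $P$.

*Step 1: the forms $N_z$, $z\in S$, are restrictions of a single form.* Choose a basis $z_0,\dots,z_q$ of points of $S$, and let $b_0,\dots,b_q$ be the dual basis. Then $z_k^\perp$ is spanned by the $b_i$ with $i\ne k$.

Define a Hermitian form $N$ by $b_i^*Nb_j=b_i^*N_{z_k}b_j$, where $k\notin\{i,j\}$. The right-hand side is obtained from $M_P$ by polarization, so it does not depend on $k$. Thus $N=M_P$ on every $z_k^\perp$.

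Let $z$ be any other point of $S$, and let $a_k\ne0$ be the orthogonal projection of $z_k$ onto $z^\perp$. The form $H=N|_{z^\perp}-N_z$ vanishes on the hyperplane $a_k^\perp$ of $z^\perp$. Hence its matrix is $a_kh_k^*+h_ka_k^*$ for some vector $h_k$. If $H\ne0$, its range has dimension at most 2 and contains every $a_k$. But the $a_k$ span $z^\perp$, which has dimension $q\ge3$. So $H=0$.

*Step 2: every hyperplane meets $S$.* Otherwise $S$ is a compact subset of an affine chart $\mathbb F^q$. Working in this chart, let $z\in S$ have maximal Euclidean norm. For $x\in S\setminus\{z\}$,
$$\|x-z\|^2\le2\operatorname{Re}z^*(z-x)\le2|z^*(x-z)|.$$
So $\|x-z\|\le2|z^*u|$, where $u=(x-z)/\|x-z\|$.

The law of $[u]\in\mathbb{F}\mathrm{P}^{q-1}$ is a projective image of $P_z$, so it has a density bounded below. The event $|z^*u|\le r$ therefore has probability at least $cr^d$ for small $r$. Hence $P(\|x-z\|\le2r)\ge cr^d$. This contradicts (4), because $q-1\ge2$.

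By Step 2, each $b\ne0$ lies in $z^\perp$ for some $z\in S$. By Step 1, $M_P(b)=N(b)>0$. Lemma 1 gives $P=\mathcal G_N$. □

## 6. The planar case

Both steps above used $q\ge3$. In the plane we use the density instead. In this section, $P$ is an absolutely continuous law on $\mathbb{F}\mathrm{P}^2$ with support $S$, and $P_z$ is angular Gaussian for $P$-almost every $z$.

**Lemma 3.** *There is a Hermitian form $N$ on $\mathbb F^3$ such that $M_P=N$ on $z^\perp$ for every $z\in S$.*

**Proof.** Let $\widehat S\subset\mathbb F^3$ be the cone over $S$. It has positive Lebesgue measure, so no non-zero polynomial in the real coordinates vanishes on it. Define $z\times w$ by $(z\times w)^*x=\det(z,w,x)$, and put $\Psi(z,w)=M_P(z\times w)$. By Lemma 2, $\Psi$ is a Hermitian form in either variable when the other lies in $\widehat S$.

The matrices $zz^*$ with $z\in\widehat S$ span the self-adjoint matrices. Choose a basis $(z_iz_i^*)$ among them. For $z\in\mathbb F^3$ write $zz^*=\sum_ih_i(z)z_iz_i^*$, where the $h_i$ are Hermitian forms. Then
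$$\Phi(z,w)=\sum_ih_i(z)\Psi(z_i,w)$$
is a Hermitian form in each variable, and $\Phi=\Psi$ on $\mathbb F^3\times\widehat S$. For $z\in\widehat S$, the forms $\Phi(z,\cdot)$ and $\Psi(z,\cdot)$ agree on $\widehat S$, hence everywhere.

It follows that, for $t\in\mathbb F$, the identities
$$\Phi(z+tw,w)=\Phi(z,w),\qquad\Phi(z,w+tz)=\Phi(z,w)$$
hold for $w\in\widehat S$ and for $z\in\widehat S$ respectively. Being polynomial, they hold everywhere.

These substitutions generate $\mathrm{SL}(2,\mathbb F)$. Two pairs with the same non-zero product $z\times w$ differ by an element of this group, and $\Phi$ vanishes on dependent pairs. So $\Phi(z,w)=N(z\times w)$ for some function $N$ on $\mathbb F^3$, and $N=M_P$ on $z^\perp$ for $z\in S$.

Every two-dimensional subspace is of the form $\{z\times w:w\in\mathbb F^3\}$, so the restriction of $N$ to it is a Hermitian form. The polarization of $N$ is therefore homogeneous and conjugate-symmetric, and $N$ obeys the parallelogram law. By the argument of Jordan and von Neumann [10], the polarization is additive. Thus $N$ is a Hermitian form. □

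We do not yet know that $N$ is positive definite, or that $S$ has interior points. We show that $N$ determines the density almost everywhere on $S$, and then compare total masses.

**Proof of Theorem 3 for $q=2$, real case.** Let $f$ be the density of $P$ with respect to $\sigma$. Let $Q$ be the quadratic form given by the adjugate of $N$. For a unit vector $z$, the number $Q(z)$ is the determinant of $N|_{z^\perp}$. Hence $Q>0$ on $S$.

Fix $z\in S$, and let $\ell$ be a projective line through $z$ with unit normal $\xi$. We compute the density of $P_z$ at the point determined by $\ell$ in two ways: in polar coordinates about $z$, and from $P_z=\mathcal G_{N_z}$. For almost every such $\ell$, this gives
$$\frac12\int_\ell f(x)\,\delta(x,z)\,dx=\frac{Q(z)^{1/2}}{N(\xi)},\tag{5}$$
where $dx$ is arc length. By Fubini's theorem, for almost every line $\ell$, the function $f$ is integrable on $\ell$ and (5) holds for almost every $z\in\ell\cap S$.

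Fix such a line meeting $S$, and parametrize it by arc length $t\in\mathbb R/\pi\mathbb Z$. The left-hand side of (5) is $F(t)=\frac12\int_0^\pi f(s)|\sin(s-t)|\,ds$. It belongs to $W^{2,1}$ and satisfies $F''+F=f$. The right-hand side $R(t)$ is smooth where $Q>0$, and there
$$R''+R=\frac{\det(Q|_{\xi^\perp})}{N(\xi)}\,Q^{-3/2}=(\det N)\,Q^{-3/2}.$$
The last equality holds because the adjugate of $Q$ is $(\det N)N$.

Two functions in $W^{2,1}_{\rm loc}$ have equal first and second derivatives almost everywhere on the set where they agree. Hence $f=(\det N)Q^{-3/2}$ almost everywhere on $S$.

In particular $\det N>0$. As $N$ is positive definite on a plane, it is positive definite. Then
$$(\det N)\,Q(z)^{-3/2}=(\det N)^{-1/2}(z^*N^{-1}z)^{-3/2}$$
is the density of $\mathcal G_N$. So $P$ is the restriction of $\mathcal G_N$ to $S$. Both measures have mass 1, so $P=\mathcal G_N$. □

In the complex case we use a theorem of Ambrosio, Ponce and Rodiac [1, Theorem 1.1]. If a function and its distributional Laplacian are locally integrable on an open subset of $\mathbb R^2$, then the Laplacian vanishes almost everywhere on each level set of the function.

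**Proof of Theorem 3 for $q=2$, complex case.** Fix $b\ne0$ orthogonal to some point of $S$, so that $M_P(b)=N(b)>0$. Let $a\notin\mathbb Cb$. The variable $Y=a^*X_1/b^*X_1$ has a Lebesgue density $f$ on $\mathbb C$. Since $M_P(b)>0$, the variable $\log(1+|Y|^2)$ is integrable. The function
$$u(y)=\log M_P(a-\bar yb)=\log M_P(b)+\mathbb E\log|Y-y|^2$$
is therefore locally integrable, and $\Delta u=4\pi f$.

Write
$$p(y)=N(a-\bar yb)=N(b)\,(|y-y_0|^2+\tau),$$
with $y_0\in\mathbb C$ and $\tau\in\mathbb R$. The vector $a-\bar Yb$ is orthogonal to $X_1$. By Lemmas 2 and 3, $p(Y)>0$ and $u(Y)=\log p(Y)$ almost surely.

Apply the quoted theorem to $u-\log p$ on $\{p>0\}$. It gives
$$f(y)=\frac{\Delta\log p(y)}{4\pi}=\frac{\tau}{\pi(|y-y_0|^2+\tau)^2}\quad\text{almost everywhere on }\{f>0\}.$$
Hence $\tau>0$. The right-hand side is then a probability density, so it equals $f$ almost everywhere on $\mathbb C$.

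For this density, $\mathbb E\log|Y-y|^2=\log(|y-y_0|^2+\tau)$. So $u-\log p$ is constant, and the constant is zero. Taking $y=0$ gives $M_P(a)=N(a)>0$. Thus $M_P=N$ is positive definite, and Lemma 1 applies. □

## 7. Six points and absolute continuity

For six points of $\mathbb{F}\mathrm{P}^2$ in general position, write $[ijk]=\det(x_i,x_j,x_k)$ and put
$$(a_1,a_2,a_3,a_4)=([234],-[134],[124],-[123]),\qquad b_i=[i56],$$
$$L=\max_{1\le i\le4}|a_ib_i|,\qquad W=\frac{|[125]\,[346]|}{L}.$$
Each product of two brackets is linear in each of the six vectors, so $W$ is a projective invariant.

The denominator vanishes when $x_5=x_6$, and when $x_1,\dots,x_4$ are collinear. A point then carries a third of the sample, or a line carries two thirds. These are exactly the parabolic proportions of [2]. Each degeneration contributes a simple pole to the moments of $W$.

**Lemma 4.** *If $P$ is angular Gaussian, then $\mathbb E\,W^s\le C(2d-s)^{-2}$ for $d\le s<2d$.*

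**Proof.** We may take the six points to be the columns of a standard normal $3\times6$ matrix $X$. Let $\chi_k$ denote the norm of a standard normal vector in $\mathbb F^k$, and put $m_k(s)=\mathbb E\chi_k^{-s}$. This function is positive and continuous for $s<dk$, and it has a simple pole at $dk$.

Write $X=T^{1/2}O$ with $T=XX^*$. Then $O$ is independent of $T$, its minors have modulus at most 1, and $L(X)=\det T\cdot L(O)$. Thus $W\le1/L(O)$. By Gram–Schmidt orthogonalization, $\det T$ has the law of a product $\chi_6^2\chi_5^2\chi_4^2$ of independent factors. Hence
$$\mathbb E\,W^s\le\frac{\mathbb E\,L(X)^{-s}}{m_6(2s)\,m_5(2s)\,m_4(2s)}.\tag{6}$$

The linear form $\det(\cdot,X_5,X_6)$ has a norm $\rho$ distributed as $\chi_3\chi_2$. Condition on $X_5$ and $X_6$, and choose orthonormal coordinates in which this form is $\rho$ times the first coordinate. Let $r_1,r_2,r_3\in\mathbb F^4$ be the rows of $(X_1,\dots,X_4)$ in these coordinates. Then $b=\rho r_1$. The vector $\bar a$ is orthogonal to the three rows, and its length is $\|r_1\wedge r_2\wedge r_3\|$.

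The Gram–Schmidt lengths of the rows are distributed as $\chi_4,\chi_3,\chi_2$. They are independent of each other and of the resulting orthonormal frame. Put $\hat a=a/\|a\|$, $\hat b=b/\|b\|$ and $J=\max_i|\hat a_i\hat b_i|\le1$. Then
$$\mathbb E\,L(X)^{-s}=m_4(2s)\,m_3(s)^2\,m_2(s)^2\,\mathbb E\,J^{-s}.$$
The factor $m_4(2s)$ cancels in (6), and $m_2(s)^2$ gives the double pole. It remains to show that $\mathbb E\,J^{-2d}<\infty$.

The vector $\hat b$ is uniform on the unit sphere. Given $\hat b$, the axis of $\hat a$ is uniform in the hyperplane $\{y:\sum\hat b_iy_i=0\}$. By symmetry we may restrict to the event $|\hat b_1|\ge\frac12$. On it we use
$$J^{-2d}\le\prod_{i=2}^4|\hat a_i\hat b_i|^{-2d/3}.$$
The last three coordinates of a standard normal vector of that hyperplane have a covariance between $I/4$ and $I$. Their density is thus at most a constant times the standard normal density. Since $2d/3<d$, the conditional mean of $|\hat a_2\hat a_3\hat a_4|^{-2d/3}$ is bounded. For the same reason $|\hat b_2\hat b_3\hat b_4|^{-2d/3}$ is integrable. □

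**Lemma 5.** *If $P$ is a diffuse law on $\mathbb{F}\mathrm{P}^2$ that is not absolutely continuous, then $(2d-s)^2\,\mathbb E\,W^s\to\infty$ as $s\uparrow2d$.*

**Proof.** For a finite non-zero measure $\mu$ on $\mathbb{F}\mathrm{P}^2$, put
$$I_s(\mu)=\iint\delta^{-s}\,d\mu\,d\mu=s\int_0^\infty r^{-s-1}(\mu\otimes\mu)\{\delta<r\}\,dr.$$
We claim that
$$\liminf_{s\uparrow2d}\,(2d-s)I_s(\mu)>0,\tag{7}$$
and that this lower limit is infinite if $\mu$ is not absolutely continuous.

Indeed, the densities $\mu_r(x)=\mu(B(x,r))/\sigma(B(x,r))$ have the same mass as $\mu$ and converge weakly to $\mu$ as $r\to0$. So their norms in $L^2(\sigma)$ are bounded below. These norms tend to infinity unless $\mu$ has a square integrable density. By Fubini's theorem, for small $r$,
$$(\mu\otimes\mu)\{\delta<2r\}\ge\sigma(B(x,r))\,\|\mu_r\|_2^2\ge cr^{2d}\|\mu_r\|_2^2 .$$
Inserting this in $I_s(\mu)$ proves both claims.

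Now choose $x_0$ in the support of the singular part of $P$, and represent all points by unit vectors. Since $P$ is diffuse, there is $\varepsilon>0$ such that the set $E=\{(x,y):|\det(x,y,x_0)|\ge2\varepsilon\}$ has positive measure under $P\otimes P$. Choose a neighbourhood $U$ of $x_0$ such that $|\det(x,y,z)|\ge\varepsilon$ on $E\times U$.

Let $\nu$ be the restriction of $P$ to $U$. It is not absolutely continuous. Let $\mu$ be the image of $(P\otimes P)|_E$ under $(x,y)\mapsto[x\times y]$.

Let $\xi$ and $\xi'$ be unit normals of the lines $X_1X_2$ and $X_3X_4$. Then $|\xi^*X_i|\le\delta(\xi,\xi')$ for $i\le4$, so $|a_i|\le3\delta(\xi,\xi')$. Also $|b_i|\le\delta(X_5,X_6)$. When $(X_1,X_2)$ and $(X_3,X_4)$ lie in $E$ and $X_5,X_6$ lie in $U$, we get
$$W\ge\frac{\varepsilon^2}{3\,\delta(\xi,\xi')\,\delta(X_5,X_6)}.$$
Therefore $\mathbb E\,W^s\ge(\varepsilon^2/3)^sI_s(\mu)I_s(\nu)$. Apply (7) to $\mu$ and the second claim to $\nu$. □

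## 8. The critical sample sizes

For $q\ge2$, write $P'=P_{Z_1\dots Z_{q-2}}$ for the random planar projection of a diffuse law $P$. When $q=2$, this is $P$ itself.

**Lemma 6.** *If $V(P)=v_{\mathbb F}$ and $P'$ is almost surely absolutely continuous, then $P$ is angular Gaussian.*

**Proof.** By part 1 of Theorem 2, $P'$ almost surely satisfies the hypotheses of the planar case of Theorem 3. So it is almost surely angular Gaussian.

Suppose that $P_{Z_1\dots Z_k}$ is almost surely angular Gaussian, where $1\le k\le q-2$. The law $P_{Z_1\dots Z_{k-1}}$ lives in dimension at least 3. By Theorem 3, it too is almost surely angular Gaussian. Descending induction on $k$ ends the proof. □

**Proof of Theorem 2, part 2.** The case $q=1$ is Proposition 1. For $q\ge2$, projections preserve absolute continuity, so Lemma 6 applies. The converse follows from part 1. □

**Proof of Theorem 1.** Suppose that $P$ has the angular Gaussian $(q+3)$-shape law, as it does in parts 1 and 2. General position is an invariant event, so $P$ is diffuse. Since $\kappa$ is invariant, $V(P)=v_{\mathbb F}$.

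*Part 2* now follows from Theorem 2.

*Part 1.* We may assume $q\ge2$. Evaluate $W$ at the projections of $X_1,\dots,X_6$ from $Z_1,\dots,Z_{q-2}$. This is an invariant function of $q+4$ points, so it has the same law under $P$ as under $\sigma$. The projections of $\sigma$ are angular Gaussian, so Lemma 4 gives
$$\mathbb E\big[(2d-s)^2\,\mathbb E(W^s\mid Z_1,\dots,Z_{q-2})\big]\le C\qquad(d\le s<2d).$$
Let $s\uparrow2d$ along a sequence. By Fatou's lemma, the expression in brackets almost surely has a finite lower limit. By Lemma 5, $P'$ is almost surely absolutely continuous. Lemma 6 shows that $P$ is angular Gaussian.

*Part 3.* Any two $(q+2)$-tuples in general position have the same shape. This proves the second assertion.

For the first we use the Gale transform (see [6]). Let $n=q+3$, and let $P$ be the image of the uniform law on $\mathbb{F}\mathrm{P}^1$ under the map
$$\psi(s,u)=(s^q,s^{q-1}u,\dots,u^q).$$
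This law is carried by a curve, so it is singular for $q\ge2$.

Let $t_1,\dots,t_n$ be independent standard normal vectors in $\mathbb F^2$. By Lagrange interpolation,
$$\sum_{i=1}^n\omega_i\,h(t_i)=0,\qquad\omega_i=\prod_{j\ne i}\det(t_i,t_j)^{-1},$$
for every homogeneous polynomial $h$ of degree $n-2=q+1$. Take for $h$ a coordinate of $\psi$ times a linear form. We find that the two-dimensional kernel of the matrix $(\psi(t_1),\dots,\psi(t_n))$ is the image under $\operatorname{diag}(\omega_i)$ of the row space of $(t_1,\dots,t_n)$.

This row space is a uniformly distributed plane in $\mathbb F^n$. So is the kernel of a standard normal $(q+1)\times n$ matrix. The shape of a spanning tuple is determined by the kernel of its matrix, and it does not change when this kernel is multiplied by an invertible diagonal matrix. Hence $P$ and $\sigma$ have the same $n$-shape law. □

For $q=2$ this example also shows, by part 1 of Theorem 2, that absolute continuity cannot be dropped from Theorem 3.

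**Remark 1.** In the real plane, even a small singular part can defeat Theorem 3 and part 2 of Theorem 2. Take a spherical cap of radius $r<\pi/2$. Let $2\pi P$ be the area measure of the cap plus $\cot r$ times the arc length on its boundary. Then $P$ is a diffuse law on $\mathbb{R}\mathrm{P}^2$, and its singular part has mass $\cos r$.

Consider two opposite sectors of angle $\beta$ at an interior point $z$. The boundary has geodesic curvature $\cot r$, and each chord meets it at equal angles at its two ends. The Gauss–Bonnet formula therefore gives the two sectors a total mass of $\beta/\pi$. So $P_z$ is uniform. By Lemma 2, the projections from boundary points are angular Gaussian too, and $V(P)=\pi^2/3$.

We have not classified the singular laws with $V(P)=v_{\mathbb F}$.

## 9. Stability and tests of fit

Call a $(q+2)$-tuple in general position a *frame*. Sending the first $q+2$ points to a fixed frame identifies the shapes of $(q+4)$-tuples in general position with an open subset $\mathcal S$ of $(\mathbb{F}\mathrm{P}^q)^2$. The $(q+4)$-shape law of a diffuse law $P$ is then a probability measure $\Lambda(P)$ on $\mathcal S$.

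**Corollary 1.** *Let $P_k$ be diffuse laws such that $\Lambda(P_k)\to\Lambda(\sigma)$ weakly. Then there are projective transformations $h_k$ such that $h_kP_k\to\sigma$ weakly.*

**Proof.** It suffices to find such transformations along some subsequence of any given subsequence.

For independent points $X_1,X_2,\dots$ of law $P_k$, let $g_j$ be the transformation that sends $(X_j,\dots,X_{j+q+1})$ to the fixed frame. Then $g_jg_{j+1}^{-1}$ is a continuous function of the shape of $q+3$ points. Its laws are therefore tight in the projective group as $k$ varies. The same holds for the product $g_1g_{q+3}^{-1}$. So the laws of the tuple $g_1(X_{q+3},\dots,X_{2q+4})$ are tight in the set of frames. Given $g_1$, this tuple is a sample from $g_1P_k$.

Along a subsequence, the random measures $g_1P_k$ converge in law to a random measure $\mu$. By tightness, $\mathbb E\,\mu^{\otimes(q+2)}$ is carried by the frames, so $\mu$ is almost surely diffuse. Choose a diffuse $P$ in the support of the law of $\mu$. Each neighbourhood of $P$ contains $g_1P_k$ with positive probability for large $k$. Hence some projective images of the $P_k$ converge to $P$.

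The shape map is continuous $P^{\otimes(q+4)}$-almost everywhere, so $\Lambda(P)=\Lambda(\sigma)$. By Theorem 1, $P$ is a projective image of $\sigma$. □

For a sample of size $n$, let $T_n$ be the average of $\log^2|\kappa|$ over all ordered subsamples of size $q+3$. Let $T_n'$ be the Prokhorov distance between $\Lambda(\sigma)$ and the empirical law of the shapes of all ordered subsamples of size $q+4$. Set both statistics equal to $\infty$ if the sample is not in general position. Fix $0<\alpha<1$, and reject the model when the statistic exceeds its $(1-\alpha)$-quantile under $\sigma$.

**Corollary 2.** *The laws of $T_n$ (for $n\ge q+3$) and of $T_n'$ (for $n\ge q+4$) are the same under all angular Gaussian laws, so both tests have level $\alpha$. For fixed $q$ and $n\to\infty$, the test based on $T_n$ is consistent against every absolutely continuous law outside the model. The test based on $T_n'$ is consistent against every law outside the model.*

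**Proof.** The first assertion is invariance.

For diffuse $P$, the strong law for $U$-statistics gives $T_n\to V(P)$ almost surely; if $V(P)=\infty$, truncate the kernel. Applied to a countable convergence determining family of functions on $\mathcal S$, it also shows that $T_n'$ tends to the distance between $\Lambda(P)$ and $\Lambda(\sigma)$. The critical values thus tend to $v_{\mathbb F}$ and $0$. Consistency against the diffuse alternatives in question follows from Theorems 2 and 1.

If $P$ is not diffuse, then almost surely $T_n'=\infty$ for large $n$. □

## Appendix A. Laws that shapes do not separate

The next construction adapts a familiar one from the theory of higher autocorrelations (cf. [7]).

**Proposition 2.** *For all $q\ge1$ and $n\ge2$, there are two projectively inequivalent laws on $\mathbb{F}\mathrm{P}^q$ with the same $n$-shape law. Their densities can be taken real analytic and arbitrarily close to 1.*

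**Proof.** For a unit vector $x=(x_0,\dots,x_q)$, put $\zeta(x)=(x_0+ix_1)^2$ in the real case and $\zeta(x)=2x_0\bar x_1$ in the complex case. Then $|\zeta|\le1$, the value 1 is attained, and a circle group of isometries multiplies $\zeta$ by $e^{it}$. For $0<\varepsilon<\frac12$, consider the probability densities
$$f_\pm=1+\varepsilon\operatorname{Re}(\zeta^2\pm\zeta^{2n}).$$

Expand $f_\pm^{\otimes n}$ and average it over the circle group. This does not change the measure of invariant sets, and only the terms of total frequency zero survive. A net frequency coming from the factors $\zeta^{2n}$ and $\bar\zeta^{2n}$ cannot be cancelled by the at most $n-1$ other factors. So each surviving term contains equally many factors $\zeta^{2n}$ and $\bar\zeta^{2n}$, and it does not depend on the sign. The two $n$-shape laws therefore agree.

The entries of $xx^*$ only involve frequencies of modulus at most 1, so both laws satisfy (1). By the uniqueness and equivariance of the MLE, a projective transformation carrying one law to the other is an isometry. This is impossible, because $\max f_+=1+2\varepsilon>\max f_-$. □
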